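\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathfrak{g}}
\newcommand{\supp}{\operatorname{supp}}

\title{Pathwise Asymptotic Stabilizers with One Wiener Process for Input-Affine Systems under Lie Bracket and Nonvanishing Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise in the control input is known to stabilize the Brockett integrator in probability. This paper obtains a stronger property for a general class of systems: for almost every path of a single Wiener process, the origin is globally asymptotically stable in the deterministic sense, for all initial states at once. The class contains every smooth input-affine system whose input vector fields are bracket generating and have constant rank. The feedback is time-invariant and smooth outside the origin. If there is no drift, the feedback can be made smooth everywhere and arbitrarily small, and one time-independent Lyapunov function decreases strictly over every interval on which the driving path is not affine. For homogeneous bracket generating driftless systems, a continuous feedback gives exponential convergence. It is written explicitly for the Brockett integrator.
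\end{abstract}

\section{Introduction}

This paper is concerned with stabilizing a smooth deterministic system
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,\quad f(0)=0,
\end{equation}
by a Stratonovich feedback containing one scalar Wiener process $w$:
\begin{equation}\label{fb}
u\,dt=v(x)\,dt+B(x)\circ dw,\qquad v(0)=B(0)=0.
\end{equation}

Controllability does not guarantee a continuous static stabilizer \cite{brockett}. Time-varying feedback removes this obstruction for bracket generating driftless systems \cite{coron92,pomet,samson}. Nishimura, Tanaka, Wakasa and Yamashita \cite{ntwy} used \eqref{fb} instead. Their main theorem states that $V$ is a stochastic control Lyapunov function if
\begin{equation}\label{old}
L_fV+\tfrac12L_{gB}^2V<0\qquad\text{wherever }L_gV=0,\ x\ne0.
\end{equation}
They found such a pair $(V,B)$ for the Brockett integrator and obtained global asymptotic stability in probability. The Lyapunov approach was developed further in \cite{hoshino14,hoshino16,artificial}. Recently, Elamvazhuthi \cite{elam} treated fully actuated systems on domains and compact manifolds, leaving nonholonomic systems as a direction for future work. The stability notions in these papers concern one initial state at a time. On the negative side, Wiener noise cannot create the uniform almost sure asymptotic stability of \cite{bardi}, which requires a deterministic decay estimate \cite{ntw}. Deterministic signals of unbounded variation were proposed for that purpose in \cite{rough}.

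Here the conclusion is strengthened to asymptotic stability of the whole stochastic flow, and \eqref{old} is replaced by a first-order test. Let $\Omega=\R^n\setminus\{0\}$, and let $\Lie$ be the Lie algebra generated by the columns $g_1,\dots,g_m$ of $g$. A \emph{candidate} is a continuous, positive definite, proper function on $\R^n$ that is smooth on $\Omega$. For a candidate $V$, put
\[
M(V)=\{x\in\Omega: L_gV(x)=0,\ L_fV(x)\ge0\}.
\]
The hypotheses on a candidate $V_0$ are the following.
\begin{description}
\item[$(H_1)$] There is a smooth $k_0:\Omega\to\R^m$ such that $gk_0\neq0$ on $M(V_0)$.
\item[$(H_2)$] For each $x\in M(V_0)$ there is $Z\in\Lie$ such that $L_ZV_0(x)\ne0$.
\end{description}
Inequality \eqref{old} itself forces $gB\ne0$ on $M(V)$, so $(H_1)$ is already implicit in \cite{ntwy}. If $g$ is bracket generating and has constant rank, both hypotheses hold with $V_0=|x|$, and no Lyapunov function has to be found.

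Under $(H_1)$ and $(H_2)$, Theorem \ref{th:drift} gives a feedback, smooth on $\Omega$, that makes the origin globally asymptotically stable for almost every path of $w$. For $f=0$, Theorem \ref{th:driftless} gives an everywhere smooth feedback with a Lyapunov function that never increases, whatever the continuous path $w$. The same feedback stabilizes when $w$ is replaced by its polygonal approximation of any fixed mesh, or $\dot w$ by any nonconstant periodic signal. Coron's time-varying theorem \cite{coron92} does not need $(H_1)$, but there the dependence on time is part of the design.

Section \ref{sec:pre} fixes the notions of solution and stability. Section \ref{sec:main} proves the theorems and ends with the Brockett integrator. Section \ref{sec:ex} shows that neither hypothesis can be deleted from Theorem \ref{th:driftless}, and that \eqref{old} cannot take the place of $(H_2)$ there. Section \ref{sec:end} is a summary.

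Throughout, smooth means $C^\infty$. The derivative of a function $\phi$ along a vector field $Z$ is written $L_Z\phi$ or $Z\phi$, and $L_gV=(L_{g_1}V,\dots,L_{g_m}V)$. Further, $\Lie(x)=\{Z(x):Z\in\Lie\}$, and \emph{bracket generating} means $\Lie(x)=\R^n$. An \emph{arc} of a vector field is an integral curve defined on an interval of positive length.

\subsection{Motivation}

The Brockett integrator is equivalent to the chained system
\begin{equation}\label{chain}
\dot\xi_1=\tilde u_1,\qquad \dot\xi_2=\tilde u_2,\qquad \dot\xi_3=\xi_1\tilde u_2.
\end{equation}
In \cite{ntwy}, the Lyapunov function is made concave in the input directions where $L_gV=0$. The noise then lowers it on average, but may raise it along individual paths. Consider instead $\xi_2^2+\xi_3^2$, which is constant in the first input direction. With $\tilde u_2=-(\xi_2+\xi_1\xi_3)$,
\[
\frac{d}{dt}(\xi_2^2+\xi_3^2)=-2(\xi_2+\xi_1\xi_3)^2
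\]
for any motion of $\xi_1$. The function can stay at a positive level only while $\xi_1$ is at rest, so the noise merely has to keep $\xi_1$ moving.

This mechanism is familiar from time-varying stabilization \cite{pomet,samson,loria}, and the damping term is that of Jurdjevic and Quinn \cite{jq}. The main step below is to produce the same situation without any normal form. A $C^1$-small change makes $V_0$ constant along a suitable input field in a thin layer, and the noise is confined to that layer.

\section{Preliminary Discussion}\label{sec:pre}

\subsection{Pathwise Solutions}

Let $X_0,X_1$ be smooth vector fields, where $X_0$ and its derivatives may also depend continuously on time. Let $\psi_s$ be the local flow of $X_1$, and let $w$ be any continuous real function. Following Doss \cite{doss} and Sussmann \cite{sussmann}, a curve $x$ is called a solution of $dx=X_0\,dt+X_1\circ dw$ if, near each time $\tau$,
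\begin{equation}\label{ds}
x(t)=\psi_{s(t)}(z(t)),\qquad \dot z=[D\psi_{s(t)}(z)]^{-1}X_0(\psi_{s(t)}(z)),
\end{equation}
where $s(t)=w(t)-w(\tau)$. If $X_1$ is complete, one choice of $\tau$ serves for all $t$.

For absolutely continuous $w$, this is the ordinary solution. For a Wiener process, it is almost surely the Stratonovich solution \cite{doss,sussmann}. Since \eqref{ds} is an ordinary differential equation, the solution $x(t;x_0,w)$ is unique and depends continuously on $x_0$ and on $w$, in the uniform topology on compact time intervals. Likewise, if solutions converge uniformly within a compact set while their drifts and driving paths converge uniformly, then the limit solves the limit equation.

Suppose that the fields are smooth on $\Omega$ and that $L_{X_1}V=0$ for a candidate $V$. Then $X_1$ is complete on $\Omega$ and $V\circ\psi_s=V$. Hence $V(x(t))=V(z(t))$ is of class $C^1$, with
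\begin{equation}\label{dv}
\frac{d}{dt}V(x(t))=L_{X_0}V(x(t)).
\end{equation}
A solution can then cease to exist in $\Omega$ only if $V(x(t))$ tends to $0$ or to $\infty$. In the first case it is continued by $x=0$.

\subsection{Pathwise Stability}

\begin{definition}[pathwise stability]
Given a continuous $w:[0,\infty)\to\R$, the origin is \emph{$w$-GAS} if all solutions exist on $[0,\infty)$ and
\[
\lim_{r\to0}\ \sup_{|x_0|\le r,\ t\ge0}|x(t;x_0,w)|=0,\qquad
\lim_{t\to\infty}\ \sup_{|x_0|\le r}|x(t;x_0,w)|=0\quad(r>0).
\]
It is \emph{pathwise GAS} if it is $w$-GAS for almost every Wiener path.
\end{definition}

Pathwise GAS implies global asymptotic stability in probability.

\begin{definition}[exciting path]
A continuous path $w$ is \emph{exciting} if there are $T>0$ and $t_j\to\infty$ such that $w(t_j+\cdot)-w(t_j)$ converges uniformly on $[0,T]$ to a function that is not affine.
\end{definition}

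\begin{remark}\label{rem:exc}
Almost every Wiener path is exciting. Indeed, its increment paths over the intervals $[j,j+1]$ are independent and identically distributed in the separable space $C[0,1]$. Almost surely they accumulate at every point of the support of their law, and this support contains non-affine functions. The same argument, with intervals of length $2\delta$, applies to the polygonal interpolation of any fixed mesh $\delta$. A primitive of a locally integrable periodic function that is not almost everywhere constant is also exciting.
\end{remark}

\section{Pathwise Stabilization for Deterministic Systems}\label{sec:main}

\subsection{Design of the Lyapunov Function and the Diffusion Coefficient}

All the feedback laws of this paper are built from the following data.

\begin{definition}[admissible design]
An \emph{admissible design} consists of a candidate $V$, smooth maps $k:\Omega\to\R^m$ and $\alpha,\beta:\Omega\to\R$, and an open set $A$ with $M(V)\subset A\subset\Omega$, such that, with $Y=gk$,
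\begin{description}
\item[$(D_1)$] $\alpha L_YV\le0$ and $\beta L_YV=0$ on $\Omega$;
\item[$(D_2)$] $Y\ne0$ and $\alpha^2+\beta^2>0$ on $A$;
\item[$(D_3)$] $L_gV$ does not vanish identically on any arc of $Y$ in $A$.
\end{description}
\end{definition}

Two lemmas are needed to construct such a design. Both are stated on an $n$-dimensional manifold $N$ without boundary, embedded in a Euclidean space. The first is a form of Coron's theorem on generic nonvanishing feedback laws \cite{coron94}. A short proof of this form is included.

\begin{lemma}\label{lem:reg}
Let $g_1,\dots,g_m$ be smooth vector fields on $N$, and let $k_0:N\to\R^m$ be smooth with $gk_0$ nowhere zero. Then there is a smooth $k$ such that $Y=gk$ is nowhere zero and has the following property. If $(x(s),p(s))$ is an arc of $\dot x=Y(x)$, $\dot p=-p\,DY(x)$ in $T^*N$ on which $p\,g(x)\equiv0$, then $p\,Z(x)\equiv0$ on it for all $Z\in\Lie$.
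\end{lemma}

\begin{proof}
Put $H_Z(x,p)=pZ(x)$, and let $G_i$ be the vector field $\dot x=g_i$, $\dot p=-p\,Dg_i$ on $T^*N$. Then $G_iH_Z=H_{[g_i,Z]}$. Let $\mathcal P$ be the open unit ball in the space of $\R^m$-valued polynomials of degree at most $2n$ on the ambient space. Choose a smooth $\eta>0$ so small that, for every $P\in\mathcal P$, the field $Y=gk$ with $k=k_0+\eta P$ is nowhere zero. Write $\hat Y=\sum_j k_jG_j$, where $k_1,\dots,k_m$ are the components of $k$.

Fix a smooth function $\phi$ on $T^*N$ and an index $i$. Consider
\[
F_l(x,p,P)=\hat Y^l\phi(x,p),\qquad 1\le l\le 2n+1.
\]
By the Leibniz rule, $F_l$ equals $\sum_j(Y^{l-1}k_j)G_j\phi$ plus terms involving only derivatives of $k$ of order at most $l-2$. At a given point $(x,p,P)$, take an affine function $\ell$ with $\ell(x)=0$ and $Y\ell(x)=1$. Varying $P$ in the direction $\ell^{l-1}e_i$ leaves $F_1,\dots,F_{l-1}$ unchanged, and it changes $F_l$ at the rate $(l-1)!\,\eta(x)G_i\phi(x,p)$.

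Thus $(F_1,\dots,F_{2n+1})$ is a submersion where $G_i\phi\ne0$. Its zero set there is a manifold of dimension $\dim\mathcal P-1$, whose projection to $\mathcal P$ has measure zero. Choose $P$ outside these null sets for all $i$ and for all $\phi=H_Z$, where $Z$ ranges over the countably many iterated brackets of $g_1,\dots,g_m$, these fields included.

An arc as in the statement is an arc of $\hat Y$, because $p\,g=0$ on it. If $H_Z$ vanishes on the arc, so do all $\hat Y^lH_Z$. By the choice of $P$, each $G_iH_Z=H_{[g_i,Z]}$ then vanishes on it too. Induction on the length of the bracket completes the proof.
\end{proof}

The second lemma creates the layer in which the noise will act.

\begin{lemma}\label{lem:flat}
Let $Y$ be a nowhere zero smooth vector field on $N$, let $\phi_0$ be a smooth function, and let $\varepsilon:N\to(0,\infty)$ be continuous. Then there are smooth functions $R,\alpha,\beta$ such that $|R|+|dR|<\varepsilon$ and
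\[
\alpha^2+\beta^2>0,\qquad \alpha\,(\phi_0+YR)\le0,\qquad \beta\,(\phi_0+YR)=0.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: isolating the zeros.} Put $R_0=\eta P$, where $P$ ranges over the open unit ball of real polynomials of degree at most $n+1$. Here $\eta>0$ is a locally finite sum of bump functions, with coefficients so small that $|R_0|+|dR_0|<\varepsilon/2$ for all such $P$. Let $\phi=\phi_0+YR_0$.

The variations $\ell,\dots,\ell^{n+1}$ of $P$, with $\ell$ as above, show that
\[
(x,P)\mapsto(\phi,Y\phi,\dots,Y^n\phi)(x)
\]
is a submersion. Its zero set projects to a null set of polynomials. Fix $P$ outside that set. Then the zeros of $\phi$ along every arc of $Y$ are isolated.

\emph{Step 2: local corrections.} Every point has arbitrarily small flow boxes $I\times D$, with coordinates $(y,\sigma)$ and $Y=\partial_y$, such that $\phi\ne0$ on $J\times D$ for some compact interval $J\subset I$ of positive length. Take a locally finite cover of $N$ by relatively compact boxes $Q_j=I_j\times D_j$, $j\ge1$, of this kind, with intervals $J_j$. Let $(\pi_j)$ be a subordinate partition of unity. Let $K_j$ be the product of $J_j$ with the projection of $\supp\pi_j$ to $D_j$. This set is compact, and $\phi\ne0$ on it.

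Choose a smooth $\zeta_j(y)$ supported in $J_j$ with integral $1$. Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $\delta_j\in(0,1)$, define on $Q_j$
\begin{align*}
q_j&=\pi_j\,\phi\,\chi(\phi/\delta_j),\qquad
\tilde q_j(y,\sigma)=\zeta_j(y)\int_{I_j}q_j(s,\sigma)\,ds,\\
R_j(y,\sigma)&=\int_{\inf I_j}^{y}(\tilde q_j-q_j)(s,\sigma)\,ds.
\end{align*}
The function $\tilde q_j$ is supported in $K_j$. The function $R_j$ has compact support in $Q_j$, since its integrand has total integral zero. Extend all three by zero.

As $\delta_j\to0$, both $q_j$ and $\tilde q_j$ tend to zero uniformly. The derivative $\partial_\sigma q_j$ is bounded independently of $\delta_j$, and it vanishes outside $\supp\pi_j\cap\{|\phi|\le2\delta_j\}$. Moreover,
\begin{equation}\label{meas}
\lim_{\delta\to0}\ \sup_\sigma\ \operatorname{meas}\{y:(y,\sigma)\in\supp\pi_j,\ |\phi(y,\sigma)|\le2\delta\}=0.
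\end{equation}
Indeed, along any sequence with $\delta\to0$ and $\sigma\to\sigma_*$, the upper limit of these sets lies in $\{y:\phi(y,\sigma_*)=0\}$, which is null by Step 1. Compactness and the reverse Fatou lemma give \eqref{meas}. Therefore $\sup_\sigma\int|\partial_\sigma q_j|\,dy\to0$, and $R_j\to0$ in $C^1$.

\emph{Step 3: summation.} Choose each $\delta_j$ so small that
\[
|R_j|+|dR_j|<2^{-j-1}\varepsilon,\qquad |\tilde q_j|\le2^{-j}|\phi|,
\]
and that $|\phi|>2\delta_j$ on each of the finitely many $K_i$ that meet $Q_j$. Put $R=R_0+\sum_{j\ge1}R_j$. Then $|R|+|dR|<\varepsilon$ and
\[
\phi_0+YR=\mu\phi,\qquad \mu=1-\sum_j\pi_j\chi(\phi/\delta_j)+\sum_j\tilde q_j/\phi,
\]
where $\tilde q_j/\phi$ is taken to be zero off $K_j$.

On $\bigcup_iK_i$, the first sum vanishes and the second is at least $-1$. Elsewhere, the second sum vanishes and the first is at most $1$. Hence $\mu\ge0$. By local finiteness, $\mu=0$ on an open neighborhood $O$ of $\{\phi=0\}$. Take $\alpha=-\phi$, and take a smooth $\beta$ that equals $1$ on $\{\phi=0\}$ and $0$ outside $O$.
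\end{proof}

\begin{theorem}\label{th:design}
Let a candidate $V_0$ satisfy $(H_1)$ and $(H_2)$, and let $0<\epsilon<1$. Then there is an admissible design with $|V-V_0|\le\epsilon V_0$.
\end{theorem}

\begin{proof}
If $M(V_0)$ is empty, take $V=V_0$, $A=\emptyset$ and $k,\alpha,\beta$ zero. Otherwise let $N=\{x\in\Omega:gk_0\ne0\}$, and take $k$ and $Y$ from Lemma \ref{lem:reg}. Choose smooth $\chi_1,\chi_2:\Omega\to[0,1]$, with supports relative to $\Omega$ contained in $N$, such that $\chi_1=1$ on $M(V_0)$ and $\chi_2=1$ near $\supp\chi_1$.

Let $\mathcal O\subset T^*\Omega$ be the open set of all $(x,p)$ that satisfy at least one of the conditions
\[
p\,g(x)\ne0;\qquad p\,f(x)<0;\qquad \chi_1(x)>0\ \text{ and }\ p\,\Lie(x)\ne\{0\}.
\]
By $(H_2)$, it contains the graph of $dV_0$. Apply Lemma \ref{lem:flat} with $\phi_0=L_YV_0$, and put $V=V_0+\chi_2R$. For a sufficiently small function $\varepsilon$, the graph of $dV$ lies in $\mathcal O$ and $|V-V_0|\le\epsilon V_0$. Thus $V$ is a candidate, and $M(V)$ lies in the open set
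\[
A=\{x\in\Omega:\chi_1(x)>0,\ L_ZV(x)\ne0\text{ for some }Z\in\Lie\}.
\]
Replace $k,\alpha,\beta$ by $\chi_2k,\chi_1\alpha,\chi_1\beta$, extended by zero. Then $(D_1)$ and $(D_2)$ hold.

Suppose that $L_gV=0$ on an arc $x(s)$ of $Y$ in $A$. By $(D_1)$ and $(D_2)$, the function $L_YV$ does not change sign near any point of $A$. Its zeros in $A$ are therefore local extrema, so $d(L_YV)=0$ on the arc. Consequently $p(s)=dV(x(s))$ satisfies
\[
\dot p=d(L_YV)-p\,DY=-p\,DY,\qquad p\,g=0.
\]
Lemma \ref{lem:reg} gives $L_ZV=0$ on the arc for all $Z\in\Lie$, contrary to the definition of $A$. This proves $(D_3)$.
\end{proof}

\subsection{Driftless Systems}

Given an admissible design and a smooth $\kappa:\Omega\to(0,\infty)$, set
\begin{equation}\label{law}
v=\alpha k-\kappa\,(L_gV)^T,\qquad B=\beta k.
\end{equation}
Condition $(D_1)$ gives
\begin{equation}\label{diss}
L_{gB}V=0,\qquad L_{gv}V\le-\kappa|L_gV|^2.
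\end{equation}

\begin{lemma}\label{lem:aff}
Let $x$ solve $dx=gv\,dt+gB\circ dw$ on an interval, with $v,B$ as in \eqref{law}. If $x(t)\in A$ and $L_gV(x(t))=0$ throughout the interval, then $w$ is affine on it.
\end{lemma}

\begin{proof}
Fix a time $\tau$, and use \eqref{ds} in a flow box $(y,\sigma)$ of $Y$ around $x(\tau)$. The flow $\psi_s$ of $gB=\beta\partial_y$ preserves $\sigma$, so $D\psi_s$ preserves the direction $\partial_y$. Along the solution, $gv=\alpha\partial_y$. Hence $\dot z$ is parallel to $\partial_y$, and the $\sigma$-coordinate of $x(t)$ is constant near $\tau$. If the $y$-coordinate were not constant, $x(t)$ would sweep an arc excluded by $(D_3)$. Thus $x(t)$ is locally constant, and so it equals one point $\bar x$ on the whole interval.

Now $z(t)=\psi_{-s(t)}(\bar x)$ and $\dot z(\tau)=\alpha(\bar x)Y(\bar x)$. If $\beta(\bar x)=0$, then $z$ is constant and $\alpha(\bar x)=0$, contrary to $(D_2)$. Therefore $s\mapsto\psi_{-s}(\bar x)$ has the nonzero derivative $-\beta(\bar x)Y(\bar x)$ at $0$. It follows that $w$ is differentiable at $\tau$, with $\dot w(\tau)=-\alpha(\bar x)/\beta(\bar x)$. This value does not depend on $\tau$.
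\end{proof}

\begin{theorem}\label{th:driftless}
Let $f=0$, let a candidate $V_0$ satisfy $(H_1)$ and $(H_2)$, and let $0<\epsilon<1$. There are a candidate $V$ with $|V-V_0|\le\epsilon V_0$ and a feedback \eqref{fb}, smooth on $\R^n$ with $|v|+|B|\le\epsilon$, such that the following hold for every continuous $w$.
\begin{enumerate}
\item[(i)] Every solution exists on $[0,\infty)$, and $V(x(t))$ is nonincreasing.
\item[(ii)] If $x_0\ne0$ and $w$ is not affine on $[s,t]$, then $V(x(t))<V(x(s))$.
\item[(iii)] If $w$ is exciting, then the origin is $w$-GAS.
\end{enumerate}
In particular, the origin is pathwise GAS.
\end{theorem}

\begin{proof}
Take the design of Theorem \ref{th:design}, and let $v_0,B_0$ be given by \eqref{law} with $\kappa=1$. Let $(\pi_j)_{j\ge1}$ be a locally finite partition of unity on $\Omega$ with compact supports. Put $\lambda=\sum_j\lambda_j\pi_j$, where the constants $\lambda_j>0$ are so small that $\lambda_j\pi_jv_0$ and $\lambda_j\pi_jB_0$ have $C^j(\R^n)$ norms at most $2^{-j-1}\epsilon$. Then $v=\lambda v_0$ and $B=\lambda B_0$ are smooth on $\R^n$, vanish at $0$, and satisfy the required bound. They have the form \eqref{law} with $\kappa=\lambda$, for the admissible design in which $\alpha,\beta$ are replaced by $\lambda\alpha,\lambda\beta$.

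Statement (i) follows from \eqref{dv} and \eqref{diss}. By uniqueness, nonzero solutions never reach the origin. If such a solution has $V(x(t))=V(x(s))$, then $L_gV=0$ along it on $[s,t]$. Since $f=0$, it stays in $M(V)\subset A$ during that time, and Lemma \ref{lem:aff} gives (ii).

For (iii), stability follows from (i). Fix $r>0$ and put
\[
U(t)=\max_{V(x_0)\le r}V(x(t;x_0,w)).
\]
This function is nonincreasing. Suppose that its limit $U_\infty$ is positive. Let $T$, $t_j$ and the non-affine limit $\bar w$ be as in the definition of an exciting path. Choose a solution attaining $U(t_j+T)$, and let $y_j$ be its state at time $t_j$. Then $U_\infty\le V(y_j)\le U(t_j)$. A subsequence of $(y_j)$ converges to a point $y$ with $V(y)=U_\infty$. Continuous dependence gives $V(x(T;y,\bar w))=U_\infty$, which contradicts (ii). Hence $U(t)\to0$.

The last assertion follows from Remark \ref{rem:exc}.
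\end{proof}

\begin{corollary}\label{cor}
Suppose that $\Lie(x)=\R^n$ for all $x\ne0$. Suppose also that $g$ has constant rank on $\R^n$, or that some $g_i$ has no zero in $\Omega$. Then $V_0=|x|$ satisfies $(H_1)$ and $(H_2)$, for any $f$. If $f=0$, the feedback of Theorem \ref{th:driftless} gives
\[
|x(t)|\le\frac{1+\epsilon}{1-\epsilon}\,|x(s)|\qquad(0\le s\le t)
\]
for every initial state and every continuous $w$.
\end{corollary}

\begin{proof}
Hypothesis $(H_2)$ holds because $dV_0\ne0$ on $\Omega$. If $g_i$ has no zero in $\Omega$, take $k_0=e_i$. If $g$ has constant rank, its image is a vector bundle of positive rank over the contractible space $\R^n$. This bundle has a nowhere zero smooth section, and the pseudoinverse of $g$ lifts the section to a smooth $k_0$. The estimate follows from (i).
\end{proof}

\begin{remark}
If $\Lie(0)=\R^n$, then some $g_i(0)\ne0$. The corollary therefore applies on a small open ball, which is diffeomorphic to $\R^n$. So the rank condition at the origin alone suffices for local stabilization.
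\end{remark}

\begin{remark}
Affine paths must be excluded, since $w=ct$ produces the static feedback $v+cB$, to which the obstruction of \cite{brockett} applies. There is also no conflict with \cite{ntw}: the bound on the overshoot is deterministic, but the time needed for convergence depends on the path.
\end{remark}

Homogeneity is a standard source of exponential rates \cite{mm}, and it has been used with Wiener processes in \cite{hoshino14}. Here it gives a rate that is uniform over all initial states. Let $\Delta_s=\operatorname{diag}(s^{\nu_1},\dots,s^{\nu_n})$ with all $\nu_j>0$.

\begin{theorem}\label{th:hom}
Let $f=0$ and $\Lie(0)=\R^n$. Suppose that $g_i(\Delta_sx)=s^{-d_i}\Delta_sg_i(x)$ for all $s>0$, with $d_i>0$. Then there are a feedback \eqref{fb}, continuous on $\R^n$ and smooth on $\Omega$, a candidate $V$ with $V(\Delta_2x)=2V(x)$, and a constant $\gamma>0$, such that (i)--(iii) hold and, for almost every Wiener path,
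\begin{equation}\label{exp}
\limsup_{t\to\infty}\frac1t\log\sup_{x_0\ne0}\frac{V(x(t;x_0,w))}{V(x_0)}\le-\gamma.
\end{equation}
\end{theorem}

\begin{proof}
The rank condition holds near $0$, and hence everywhere by dilation. For some $i$ and $j$, the $j$th component of $g_i(0)$ is nonzero. Homogeneity forces $\nu_j=d_i$, and letting $s\to0$ shows that this component is constant. Thus $g_i$ is nowhere zero.

Define the smooth function $\rho>0$ on $\Omega$ by $|\Delta_{1/\rho(x)}x|=1$. The fields $\tilde g_i=\rho^{d_i}g_i$ are bracket generating on $\Omega$ and invariant under $\Delta_2$. They descend to the compact manifold $N=\Omega/\Delta_2^{\mathbb Z}$. On $N$, apply Lemma \ref{lem:reg} to $\tilde g$. Then apply Lemma \ref{lem:flat} to the invariant function $\phi_0=L_Y\log\rho$, with $R$ so small that $d\log\rho+dR$ is nowhere zero.

Lift these data to $\Omega$ and put $V=\rho e^R$. Since $L_YV=V(\phi_0+YR)$, conditions $(D_1)$ and $(D_2)$ hold for $\tilde g$ with $A=\Omega$. Condition $(D_3)$ follows as in the last paragraph of the proof of Theorem \ref{th:design}, because $dV\ne0$.

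Use \eqref{law} for $\tilde g$ with $\kappa=1/V$. This feedback is invariant under $\Delta_2$, hence bounded. Multiplying its $i$th components by $\rho^{d_i}$ gives a feedback for $g$ that is continuous at $0$. The closed loop is invariant under $\Delta_2$, and
\[
\frac{d}{dt}\log V(x(t))=-\Gamma(x(t)),
\]
where $\Gamma\ge|L_{\tilde g}\log V|^2$ is invariant and hence bounded. So nonzero solutions do not reach $0$, and (i)--(iii) follow as before.

Finally, let
\[
J(w)=\min_{x_0\in N}\int_0^1\Gamma(x(t;x_0,w))\,dt.
\]
This functional is bounded and continuous. By (ii) and compactness of $N$, it is positive if $w$ is not affine on $[0,1]$. The supremum in \eqref{exp} is at most
\[
\exp\Bigl(-\sum_{0\le l<\lfloor t\rfloor}J\bigl(w(l+\cdot)-w(l)\bigr)\Bigr).
\]
The strong law of large numbers gives \eqref{exp} with $\gamma=\mathbb E J>0$.
\end{proof}

\subsection{Systems with Drift}

A drift may force $V$ to increase at times. It will be dominated by running the preceding feedback on a fast time scale that depends on $V$. For this reason, continuity of the feedback at the origin is not asserted in the next theorem.

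\begin{theorem}\label{th:drift}
Suppose that \eqref{sys} has a candidate $V_0$ satisfying $(H_1)$ and $(H_2)$. Then there is a feedback \eqref{fb}, smooth on $\Omega$, for which the origin is pathwise GAS. Moreover, there is a candidate $V$ such that, for $0<r<r'$,
\begin{equation}\label{max}
\sup_{V(x_0)\le r}\ \sup_{t\ge0}V(x(t;x_0,w))\le2r'
\end{equation}
outside an event of probability at most $r/r'$.
\end{theorem}

\begin{proof}
Take the design of Theorem \ref{th:design}, and let $v_0,B_0$ be given by \eqref{law} with $\kappa=1$. Write $X_0=gv_0$, $X_1=gB_0$ and $W=-L_{X_0}V\ge|L_gV|^2$. The feedback is
\[
v=v_0/h(V),\qquad B=B_0/\sqrt{h(V)},
\]
with a smooth $h:(0,\infty)\to(0,\infty)$ to be chosen. By \eqref{dv},
\begin{equation}\label{dv2}
\frac{d}{dt}V(x(t))=L_fV-W/h(V).
\end{equation}

\emph{Step 1: constants.} For $j\in\mathbb Z$, let $S_j=\{2^{j-1}\le V\le2^{j+2}\}$, and let $C_j>0$ bound $|L_fV|$ on $S_j$. On the compact set $\{x\in S_j\setminus A:L_gV=0\}$ one has $L_fV<0$. Hence there is $c_j\in(0,C_j]$ such that
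\begin{equation}\label{cj}
x\in S_j,\quad L_gV(x)=0,\quad L_fV(x)\ge-c_j\quad\Longrightarrow\quad x\in A.
\end{equation}
By inner regularity, there is a compact set $\mathcal K_j\subset C[0,1]$ of Wiener measure at least $1-c_j/(4C_j)$ whose elements are affine on no subinterval.

\emph{Step 2: one time window.} The claim is that some $\epsilon_j\in(0,2^{j-2}/C_j]$ has the following property. Suppose that $h\le\epsilon_j$ and $|h'|\le\epsilon_j$ on $[2^{j-1},2^{j+2}]$. Let $r\in[2^j,2^{j+1})$, and put
\[
\tau=h(r),\qquad \hat w(s)=\tau^{-1/2}\bigl(w(\tau s)-w(0)\bigr),\quad 0\le s\le1.
\]
Then every solution with $V(x(0))\le r$ satisfies
\begin{align}
V(x(t))&\le r+C_jt\quad\text{for }0\le t\le\tau,\label{up}\\
V(x(\tau))&\le r-c_j\tau\quad\text{if }\hat w\in\mathcal K_j.\label{down}
\end{align}

Inequality \eqref{up} holds because $\dot V\le C_j$ on $S_j$ and $r+C_j\tau<2^{j+2}$. In particular, the solution exists on $[0,\tau]$.

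If no $\epsilon_j$ ensures \eqref{down}, there is a sequence of counterexamples $(h,r,w,x)$ whose bounds $\epsilon$ on $h$ and $|h'|$ tend to zero. The sequence index is suppressed. For each counterexample, $V(x(\tau))>r-c_j\tau$. Since $\dot V\le C_j$ on $S_j$ and $r-2C_j\tau\ge2^{j-1}$, the value $V(x(t))$ cannot have fallen below $r-2C_j\tau$. Thus $x(t)\in S_j$ and $|V(x(t))-r|\le2C_j\tau$ on $[0,\tau]$. Integrating \eqref{dv2} gives
\begin{equation}\label{two}
\int_0^\tau\frac{W}{h(V)}\,dt\le2C_j\tau,\qquad \frac1\tau\int_0^\tau L_fV\,dt\ge-c_j.
\end{equation}
In particular, the total variation of $V(x(t))$ on $[0,\tau]$ is at most $3C_j\tau$.

Put $\hat x(s)=x(\tau s)$ and $\theta(s)=\bigl(\tau/h(V(\hat x(s)))\bigr)^{1/2}$. The $C^1$ function $\theta^{-2}$ differs from $1$ by at most $2C_j\epsilon$, and its total variation is at most $3C_j\epsilon$. Hence $\theta\to1$ uniformly and the total variation of $\theta$ tends to zero. Define $\omega(s)=\int_0^s\theta\,d\hat w$ through integration by parts. Since $\mathcal K_j$ is bounded, $\omega-\hat w\to0$ uniformly. Furthermore,
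\[
d\hat x=(\tau f+\theta(s)^2X_0)\,ds+X_1\circ d\omega.
\]
For smooth $\hat w$, this is the chain rule. The general case follows by uniform approximation of $\hat w$, because the corresponding functions $\theta$ converge in $C^1$ by \eqref{dv2}.

Along a subsequence, $\hat w\to\bar w\in\mathcal K_j$ and $\hat x(0)$ converges. The curves $z$ associated with $\hat x$ by \eqref{ds} stay in $S_j$ and have uniformly bounded derivatives. After a further extraction, $\hat x$ therefore converges uniformly to a solution $\bar x$ in $S_j$ of
\[
d\bar x=X_0\,ds+X_1\circ d\bar w.
\]
The first inequality in \eqref{two} reads $\int_0^1\theta^2W(\hat x)\,ds\le2C_j\tau$. Since $\tau\to0$, it gives $L_gV(\bar x)\equiv0$. The second gives $L_fV(\bar x(s_0))\ge-c_j$ for some $s_0$. By \eqref{cj}, $\bar x$ lies in $A$ on an interval of positive length. Lemma \ref{lem:aff} shows that $\bar w$ is affine there, contrary to $\bar w\in\mathcal K_j$. This proves the claim.

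\emph{Step 3: a common bound for all solutions.} The intervals $[2^{j-1},2^{j+2}]$ form a locally finite family in $(0,\infty)$. Hence $h$ can be chosen, as a sum of small bump functions, to satisfy the bounds of Step 2 for every $j$.

Put $r_0=r$ and $t_0=0$. Given $(r_i,t_i)$, let $j$ satisfy $r_i\in[2^j,2^{j+1})$, and put $t_{i+1}=t_i+h(r_i)$. If the rescaled increment path of $w$ on $[t_i,t_{i+1}]$ belongs to $\mathcal K_j$, put $r_{i+1}=r_i-c_jh(r_i)$. Otherwise put $r_{i+1}=r_i+C_jh(r_i)$. All $r_i$ are positive. By \eqref{up}, \eqref{down} and induction, every solution with $V(x_0)\le r$ satisfies
\begin{equation}\label{env}
V(x(t_i))\le r_i,\qquad V(x(t))\le2r_i\quad(t_i\le t\le t_{i+1}).
\end{equation}

Each $t_i$ is a stopping time with finitely many values. The Markov property and Brownian scaling give
\[
\mathbb E[r_{i+1}-r_i\mid\mathcal F_{t_i}]\le h(r_i)\Bigl(-c_j+(c_j+C_j)\frac{c_j}{4C_j}\Bigr)<0.
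\]
Thus $(r_i)$ is a positive supermartingale, and it converges almost surely. Its limit is $0$, because $|r_{i+1}-r_i|$ is bounded away from zero while $r_i$ lies in a compact subset of $(0,\infty)$. If $t_i\to\infty$, then \eqref{env} gives uniform convergence to the origin. If $(t_i)$ has a finite limit, then all these solutions have reached the origin by that time. Taking $r=1,2,\dots$ proves global existence and attraction almost surely.

The maximal inequality gives $\Pr\{\sup_ir_i>r'\}\le r/r'$, and \eqref{max} follows from \eqref{env}. Finally, take $r=4^{-l}$ and $r'=2^{-l}$. By the Borel--Cantelli lemma, almost surely \eqref{max} holds for all large $l$. This is the required stability.
\end{proof}

\begin{remark}
Estimate \eqref{max} has the form of Kushner's classical bound \cite{kushner}, but the supremum over initial states is taken inside the event.
\end{remark}

\subsection{Case Study: Exponential Stabilizer for the Brockett Integrator}

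Consider the system studied in \cite{ntwy}:
\[
\dot x_1=b_1u_1,\qquad \dot x_2=b_2u_2,\qquad \dot x_3=b_3x_2u_1-b_4x_1u_2,
\]
where $b_1b_2(b_1b_4+b_2b_3)\ne0$. The global change of variables
\[
\xi_1=x_1,\quad \xi_2=x_2,\quad \xi_3=\frac{b_2(b_3x_1x_2-b_1x_3)}{b_1b_4+b_2b_3},\quad \tilde u_i=b_iu_i
\]
transforms it into \eqref{chain}. Let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise. For $\xi\ne0$, put
\[
Q=\xi_2^4+\xi_3^2,\qquad E=\xi_1^4+Q,\qquad s=\frac{\xi_1^4-Q}{E},\qquad V=Q+E\chi(s).
\]

\begin{theorem}
The feedback
\begin{align*}
\tilde u_1\,dt&=-\bigl(\xi_1+E^{-1/2}\partial_1V\bigr)\,dt+E^{1/4}\chi(-s)\circ dw,\\
\tilde u_2&=-E^{-1/2}\bigl(\partial_2V+\xi_1\partial_3V\bigr),
\end{align*}
extended by zero at the origin, is continuous. Its closed loop satisfies (i)--(iii) of Theorem \ref{th:driftless}, and almost surely it satisfies \eqref{exp} for a constant $\gamma>0$.
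\end{theorem}

\begin{proof}
For the weights $(1,1,2)$, the function $V$ is positive on $\Omega$ and homogeneous of degree $4$, so it is a candidate. The feedback coefficients are homogeneous of degree $1$, so they are continuous. The feedback is \eqref{law} with
\[
k=(1,0)^T,\qquad \alpha=-\xi_1,\qquad \beta=E^{1/4}\chi(-s),\qquad \kappa=E^{-1/2}.
\]
Take $A=\Omega$. The derivative
\[
\partial_1V=4\xi_1^3\bigl(\chi(s)+2Q\chi'(s)/E\bigr)
\]
vanishes for $s\le0$, and it is nonzero with the sign of $\xi_1$ for $s>0$. This gives $(D_1)$. If $\xi_1=0$, then $s=-1$ and $\beta>0$, which gives $(D_2)$.

Suppose that $L_gV=0$ on a segment in the $\xi_1$ direction. Then $s\le0$ on it, so $dV=dQ$ and $4\xi_2^3+2\xi_1\xi_3=0$ for an interval of values of $\xi_1$. This forces $Q=0$ and hence $s=1$, a contradiction. So $(D_3)$ holds.

The closed loop and the derivative of $\log V$ along it are invariant under the dilations. The last two paragraphs of the proof of Theorem \ref{th:hom} therefore apply, with $\Gamma=-L_{gv}V/V\ge\kappa|L_gV|^2/V$.
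\end{proof}

The closed loop obtained in \cite{ntwy} is, as remarked there, not exponentially stable.

\section{Counterexamples}\label{sec:ex}

The first example is Artstein's system \cite{artstein}. It shows that \eqref{old} does not imply the conclusion of Theorem \ref{th:driftless}. In particular, $(H_2)$ does not follow from \eqref{old}.

\begin{proposition}
The system $\dot z=uz^2$, with $z=x_1+ix_2$ and $u\in\R$, satisfies $(H_1)$, and it satisfies \eqref{old} with $V=B=|z|^2$. However, there is no feedback \eqref{fb}, smooth on $\R^2$, that makes the origin $w$-GAS for even one continuous $w$.
\end{proposition}

\begin{proof}
The input field has no zero in $\Omega$, and $L_gV=2x_1|z|^2$. On $x_1=0$ one has $L_{gB}^2V=-2B^2x_2^4$, which gives \eqref{old}.

Under a smooth feedback, nonzero solutions remain nonzero. In the coordinate $\zeta=-1/z$ the system is $\dot\zeta=u$, so $\operatorname{Im}\zeta$ is constant along solutions. If all solutions exist, the image of the unit circle at any time is a loop in the strip $|\operatorname{Im}\zeta|\le1$ that winds once around $\zeta=0$. It meets the imaginary axis, necessarily at a point with $|z|\ge1$. Hence the unit circle is not attracted uniformly.
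\end{proof}

The second example shows that, without $(H_1)$, one Wiener process may be insufficient even for stabilization in probability.

\begin{proposition}
There is a polynomial driftless system on $\R^9$, bracket generating at every point, for which every feedback \eqref{fb} that is smooth on $\Omega$ leaves a nonzero state at rest for all $w$.
\end{proposition}

\begin{proof}
Write the state as $(S,y)$, where $S$ is a symmetric $3\times3$ matrix and $y\in\R^3$. The polynomial
\[
q=|y|^2+\operatorname{tr}\bigl((S^2-S)^2\bigr)+(\operatorname{tr}S-1)^2
\]
vanishes exactly on $\Sigma=\{(aa^T,0):a\in\R^3,\ |a|=1\}$. As input fields take $g_i=(0,Se_i)$, $i=1,2,3$, together with $q\,\partial_j$ for the nine coordinate fields $\partial_j$.

These fields span $\R^9$ off $\Sigma$. On $\Sigma$, both $q$ and $dq$ vanish, so
\[
[g_i,[g_i,q\,\partial_j]]=2|Se_i|^2\partial_j.
\]
Since $Se_i\ne0$ for some $i$, the system is bracket generating everywhere.

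Let $v'$ and $B'$ consist of the first three components of $v$ and $B$. At $x=(aa^T,0)$,
\[
gv=\bigl(0,(a^Tv'(x))\,a\bigr),\qquad gB=\bigl(0,(a^TB'(x))\,a\bigr).
\]
The map $a\mapsto(a^Tv'(x),a^TB'(x))$ from the unit sphere of $\R^3$ to $\R^2$ is continuous and odd. By the Borsuk--Ulam theorem, it has a zero. Both closed-loop fields vanish at the corresponding point of $\Sigma$.
\end{proof}

\section{Conclusion}\label{sec:end}

Under $(H_1)$ and $(H_2)$, a time-invariant feedback with one Wiener process, smooth outside the origin, makes the origin globally asymptotically stable along almost every noise path. For driftless systems, the feedback can be smooth everywhere and the Lyapunov function never increases. For homogeneous bracket generating driftless systems, including the Brockett integrator, a continuous feedback gives exponential convergence uniformly over the initial states. Conditions for continuity at the origin in the presence of drift are not addressed here.

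\end{document}
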